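\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ddd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Concentration of Empirical KL with Lipschitz Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A PAC-Bayes bound with a normalizing flow posterior contains a KL divergence that has to be
estimated by sampling. For a volume preserving Lipschitz flow in dimension $d$, the tail bound of
Huang et al.\ (2020) guarantees a fixed accuracy after order $d^2$ samples, and the log-Sobolev
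inequality after order $d$. We show that, for a bounded Lipschitz constant and a bounded divergence,
the right order is $\sqrt{d/\log d}$. The upper bound follows from an explicit two-sided Bernstein
inequality whose variance factor scales with the divergence itself, valid for all Lipschitz flows with
bounded log-determinant. The lower bound holds for every adaptive algorithm with access to the flow,
its inverse and their derivatives. We also determine the worst-case variance of the empirical KL up to
universal constants, and prove a dimension-free inequality for triangular flows with constant
diagonal, such as volume preserving autoregressive Kronecker Flows.
\end{abstract}

\section{Introduction}

PAC-Bayes theory bounds the risk of a stochastic neural network in terms of its training error and
the Kullback--Leibler (KL) divergence of the posterior from a prior
\citep{mcallester,langford,dziugaite}. With a factorized Gaussian posterior the divergence has a
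closed form, but there is evidence that this family loosens the bound \citep{pitas,ujvary}.
Normalizing flows \citep{rezende} are more expressive, and \citet{huang} scaled them to the
weights of a network with the Kronecker Flow. The price is that the KL is only available as a Monte
Carlo average, whose error has to be included in the bound.

To control this error, \citet{huang} proved a concentration theorem for Lipschitz flows. With $d$
weights and $K$ samples, it gives an error of order $d/\sqrt K$. The classical log-Sobolev argument
for squares of Lipschitz functions \citep{aida,bobkovgotze} lowers this to $\sqrt{d/K}$, which is the best
guarantee for this class of flows that we know of. Both bounds treat the terms of the KL one at a time,
and this approach can go no further, because the quadratic term has variance $d/2$ even when the
posterior equals the prior.

We study the log-density ratio as a whole. Its left tail is light because densities integrate to one,
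and its right tail is regular because of Gaussian isoperimetry. Together, these facts tie its
fluctuations to its mean. We make the following contributions.
\begin{enumerate}
\item We prove a two-sided Bernstein inequality for the empirical KL of any Lipschitz flow with
bounded log-determinant (Theorem~\ref{thm:main}). It also sharpens the known bounds for the
quadratic term alone, which is the statistic studied by \citet{huang}.
\item We remove the dimension altogether for triangular flows with constant diagonal
(Theorem~\ref{thm:tri}).
\item We show that the variance bound of Theorem~\ref{thm:main} is optimal, including its logarithmic
factor, and that at fixed relative accuracy no other algorithm does better by more than a constant
(Theorem~\ref{thm:lower}). In particular, volume preservation alone does not give a dimension-free
bound.
\end{enumerate}

\begin{table}[h]
\centering\small
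\caption{Number of samples needed for a small fixed error, as $d\to\infty$, when the Lipschitz
constant $L\ge2$ and an upper bound on the KL are fixed.}
\medskip
\begin{tabular}{l|cc|c}
\toprule
{\bf Flow} & {\bf Huang et al.} & {\bf Log-Sobolev} & {\bf This work}\\
\midrule
Volume preserving & $O(d^2)$ & $O(d)$ & $\Theta(\sqrt{d/\log d})$\\
Triangular, constant diagonal & $O(d^2)$ & $O(d)$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

Throughout, $X$ is a standard Gaussian vector in $\R^d$, $p$ is its density, and $\|\cdot\|$ is the
Euclidean norm. A bar, as in $\bar Y$, denotes the average of $K$ independent copies. The letters $c$
and $C$ stand for positive universal constants, whose values may change from line to line.

\subsection{PAC-Bayes bound with a flow posterior}

Let $\mathcal L[q]$ and $\hat{\mathcal L}[q]$ be the true and empirical zero-one risks of a posterior
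$q$. \citet{langford} showed that, with probability at least $1-\delta$ over $m$ training examples,
every $q$ satisfies
\begin{equation}\label{eq:pac}
\mathrm{kl}\big(\hat{\mathcal L}[q]\,\|\,\mathcal L[q]\big)\le\frac{\KL(q\|p)+\log(m/\delta)}{m-1},
\end{equation}
where $\mathrm{kl}$ is the divergence between Bernoulli laws. An affine change of coordinates makes a
Gaussian prior standard. We take $q$ to be the law of $g(X)$, for a map $g$ of the following kind.

\begin{definition}
Let $L\ge1$ and $\omega\ge0$. An \emph{$(L,\omega)$-flow} is an $L$-Lipschitz bijection
$g:\R^d\to\R^d$ such that $J=\log|\det\nabla g|$ lies almost everywhere in an interval of
length $\omega$.
\end{definition}

These are the two assumptions under which \citet{huang} estimate the KL. Volume preserving flows,
possibly composed with invertible affine maps, have $\omega=0$. The change of variable formula for
Lipschitz maps gives
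\begin{equation}\label{eq:Y}
Y:=\log\frac{q(g(X))}{p(g(X))}=\frac12\|g(X)\|^2-\frac12\|X\|^2-J(X),
\qquad D:=\E Y=\KL(q\|p),\qquad \E e^{-Y}=1 .
\end{equation}
We call $\bar Y$ the \emph{empirical KL}. We write $Q=\frac12\|g(X)\|^2$ for the quadratic term and
$\mu=\E Q$. The transportation inequality $W_2(q,p)^2\le2D$ of \citet{talagrand} implies
\begin{equation}\label{eq:T2}
\big|\sqrt{2\mu}-\sqrt d\big|\le\sqrt{2D}.
\end{equation}

\subsection{Tail bounds for the quadratic term}

In our notation, the concentration theorem of \citet[Theorem~3]{huang} reads as follows.

\begin{theorem}[Huang et al.]\label{thm:huang}
Let $g$ be an $L$-Lipschitz bijection and
$C_g=\big(3L^2+L(\sqrt d+\|g^{-1}(0)\|)/\sqrt{2\log2}\big)^2$. For all $\eps>0$,
\[
\sP(\bar Q-\mu>\eps)\le\exp\left(-\frac{K\eps^2}{2(4C_g^2+C_g\eps)}\right).
\]
\end{theorem}

The variance factor $4C_g^2$ is at least $2L^4d^2$. Herbst's argument gives the smaller factor
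$2L^2\mu$. The next statement is known \citep{aida,bobkovgotze,blm}, and we recall its short proof in
Appendix~\ref{app:tri}.

\begin{proposition}\label{prop:herbst}
If $f:\R^d\to\R$ is $\beta$-Lipschitz and $A=f(X)^2/2$, then
$\log\E e^{\lambda A}\le\lambda\,\E A/(1-\beta^2\lambda)$ for all real $\lambda$ with $\beta^2\lambda<1$.
\end{proposition}

Take $f=\|g\|$, apply Hoeffding's inequality to $J$, and use~\eqref{eq:T2}. For $D\le d$, this
estimates $D$ with failure probability $O(e^{-t})$ and an error of order
\begin{equation}\label{eq:baseline}
(\omega+L\sqrt d)\sqrt{t/K}+L^2t/K .
\end{equation}
This is the rate that we improve.

\section{Concentration of empirical KL at the scale of the divergence}

Although $\E\|X\|^2$ is known, we keep the sampled value of $\|X\|^2$ in~\eqref{eq:Y}, where it
serves as a control variate. The benefit of doing so near $q=p$ is familiar in variational inference
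\citep{roeder}. We measure it as follows.

\begin{definition}
We say that $Y$ has \emph{Bernstein scale} $h$ if
$\log\E e^{\lambda(Y-D)}\le hD\lambda^2/(1-h|\lambda|)$ whenever $|\lambda|<1/h$.
\end{definition}

In this case $\Var(Y)\le2hD$. The Chernoff bound for sub-gamma variables
\citep[Section~2.4]{blm} then gives, for either sign and all $K\ge1$ and $t>0$,
\begin{equation}\label{eq:tail}
\sP\left(\pm(\bar Y-D)>2\sqrt{\frac{hDt}{K}}+\frac{ht}{K}\right)\le e^{-t}.
\end{equation}
If $D=0$, then $Y=0$ almost surely, so we assume $D>0$.

\subsection{Lipschitz flows}

The function $\varphi(y)=y+e^{-y}-1$ is non-negative, and \eqref{eq:Y} shows that
\begin{equation}\label{eq:phi}
\E\varphi(Y)=D .
\end{equation}
This identity controls all moments of $Y$ on $\{Y\le1\}$, and the first moment on $\{Y>1\}$. What
remains is to bound the average amount by which $Y$ overshoots a threshold, given that it exceeds it.
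The gradient of $\frac12\|g(x)\|^2-\frac12\|x\|^2$ is typically at most $(L+1)\sqrt d$, and
isoperimetry shows that the overshoot of a rarely exceeded threshold is smaller still. This leads to
our main theorem, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $g$ be an $(L,\omega)$-flow and $\Lambda=(L+1)\sqrt d$. Put
\begin{equation}\label{eq:h}
h=\omega+\Lambda\sqrt{\frac{2}{\log(e+\Lambda/D)}}+3D+2L^2+4 .
\end{equation}
Then $\E|Y|^j\le j!\,h^{j-1}D$ for every integer $j\ge2$. Consequently $Y$ has Bernstein scale $h$,
and \eqref{eq:tail} holds.
\end{theorem}

Suppose $L\le\sqrt d$. Then $hD$ is of smaller order than the variance factor $(\omega+L\sqrt d)^2$
in~\eqref{eq:baseline} as soon as $D=o(\omega+L\sqrt d)$. For larger $D$ one should
use~\eqref{eq:baseline}, and Section~\ref{sec:lower} shows that this threshold is the true one.

Bounds on the moments of a log-likelihood ratio by a divergence have a long history
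\citep{wong,birge,grunwald,kaji}, and our use of~\eqref{eq:phi} comes from that literature. Those
results take a bound on the ratio, or on its tail, as an input. The ratio of a Lipschitz flow is
unbounded in general. Truncating it at a level supplied by Gaussian concentration multiplies
$\Lambda$ by a logarithmic factor, whereas \eqref{eq:h} divides $\Lambda$ by one.

\paragraph{The quadratic term.}
Theorem~\ref{thm:main} also applies to the statistic of Theorem~\ref{thm:huang}. Indeed,
$\bar Q-\mu=(\bar Y-D)+(\bar J-\E J)+(\chi^2_{Kd}-Kd)/(2K)$. By~\eqref{eq:tail}, Hoeffding's inequality
and the chi-square bound of \citet[Lemma~1]{laurent}, for either sign,
\[
\pm(\bar Q-\mu)\le\Big(\sqrt d+\frac{\omega}{\sqrt2}+2\sqrt{hD}\Big)\sqrt{\frac tK}+\frac{(h+1)t}{K}
\]
with probability at least $1-3e^{-t}$. If $\omega^2+hD=o(d)$, the coefficient of $\sqrt{t/K}$ is
$(1+o(1))\sqrt d$. This is the value for the identity flow, and it does not involve $L$. In the same
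regime Proposition~\ref{prop:herbst} gives $(1+o(1))L\sqrt{2d}$, and Theorem~\ref{thm:huang} gives at
least $2L^2d$.

\subsection{Triangular flows}

Suppose that, in some ordering of the coordinates,
\begin{equation}\label{eq:tri}
g_i(x)=s_ix_i+v_i(x_1,\dots,x_{i-1}),\qquad i=1,\dots,d,
\end{equation}
with constants $s_i>0$. A Kronecker Flow has this form, in lexicographic order, if its row and column
maps are volume preserving inverse autoregressive flows \citep{kingma} with fixed orderings. The
elementwise scaling and the prior variance only affect the $s_i$ and $v_i$. For such flows $Y$ is the
sum of a martingale and its compensator. The compensator is the square of a Lipschitz function, has
mean $D$, and controls the conditional variances of the martingale. In Appendix~\ref{app:tri} we deduce
the following.

\begin{theorem}\label{thm:tri}
Let $g$ be $L$-Lipschitz, with $L\ge1$, and of the form~\eqref{eq:tri}. Let
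$\sigma=\max(1,s_1,\dots,s_d)$, and let $\beta$ be the Lipschitz constant of $v=(v_1,\dots,v_d)$. Then
$Y$ has Bernstein scale
\[
h=2(\sigma^2+\beta^2)\le10L^2 .
\]
\end{theorem}

The variance is therefore at most $20L^2D$, for every $d$ and every $D$. A translation has
$\Var(Y)=2D$, so the dependence on $D$ cannot be improved.

\subsection{Computable upper bound on the KL}

The bound~\eqref{eq:pac} needs protection against underestimating $D$, which is the lower tail
in~\eqref{eq:tail}. Draw the $K$ samples after training. In the setting of Theorem~\ref{thm:tri}, put
$a=ht/K$. Solving $D\le\bar Y+2\sqrt{aD}+a$ shows that, with probability at least $1-e^{-t}$,
\[
D\le\Big(\sqrt a+\sqrt{(\bar Y+2a)_+}\Big)^2 .
\]
In the setting of Theorem~\ref{thm:main}, $h=h(D)$ is an explicit function of $D$. We then use the
supremum of all $D'$ with $D'\le\bar Y+2\sqrt{h(D')D't/K}+h(D')t/K$. Either quantity may replace
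the KL in~\eqref{eq:pac}, and the total failure probability is at most $\delta+e^{-t}$.

\section{Optimality}\label{sec:lower}

One might hope that Theorem~\ref{thm:tri} extends to all volume preserving flows, or that a better
estimator avoids the dimension. Neither is the case. Define
\[
R=\omega+L\sqrt d,\qquad H(x)=\omega+\frac{L\sqrt d}{\sqrt{\log(e+L\sqrt d/x)}}\quad(x>0).
\]
A \emph{query} at a point returns the germs of $g$ and $g^{-1}$ at that point. In particular it returns
their values and all derivatives that exist there. Algorithms may be randomized, and may choose each
query after seeing the earlier answers.

\begin{theorem}\label{thm:lower}
There are universal constants $c,C,d_0$ with the following property. Let $d\ge d_0$,
$2\le L\le\sqrt{d/\log d}$, $0\le\omega\le d$ and $1/d\le\Delta\le R$. Let $\mathcal F$ be the class of
$(L,\omega)$-flows with $D\le\Delta$.
\begin{enumerate}
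\item[(a)] The worst-case variance satisfies
\[
c\,\Delta H(\Delta)\le\sup_{g\in\mathcal F}\Var(Y)\le C\,\Delta H(\Delta).
\]
\item[(b)] Let $1/d\le\eps\le c\Delta$. Suppose an algorithm makes at most $K$ queries and, for each
$g\in\mathcal F$, estimates $D$ to within $\eps$ with probability at least $3/4$. Then
\[
K\ge c\,\frac{H(\eps)\min\{\Delta,H(\eps)\}}{\eps^2}.
\]
\end{enumerate}
Both lower bounds remain true if $g^{-1}$ is also required to be $L$-Lipschitz.
\end{theorem}

By (a) and Chebyshev's inequality, the empirical KL meets the requirement of (b) with
$O(\Delta H(\Delta)/\eps^2)$ samples. We have $H(\eps)\ge H(\Delta)/\sqrt{1+\log(\Delta/\eps)}$ and
$H(\Delta)\ge c\Delta$. The two sample sizes therefore differ by a factor $O(1+\log(\Delta/\eps))$,
which is constant at fixed relative accuracy. For $\omega=0$ and fixed $L,\Delta,\eps$, both are of order
$\sqrt{d/\log d}$. At $\Delta=R$ the variance in (a) is of order $R^2$, so from there on the leading term
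of~\eqref{eq:baseline} cannot be improved for $\bar Y$.

\paragraph{Idea of the construction.}
We build a volume preserving deformation of $\R^{k+1}$ that moves each point by $O(1/\sqrt k)$ and
still creates a constant amount of KL. It stirs the Gaussian in tiny cells that cut across the
spheres of constant density. Applied to $n$ blocks of dimension about $d/n$, it creates KL of order $n$
while moving points by only $O(n/\sqrt d)$. So even for $n$ close to $\sqrt d$, the remaining
coordinates can switch the deformation on and off in a Lipschitz way. We switch it on over a rare event
that is hard to locate. Appendix~\ref{app:lower} gives the details.

\section{Conclusion}

We have shown that the empirical KL of a Lipschitz flow concentrates at a scale set by the divergence.
For volume preserving flows with bounded divergence, the sample complexity is of order
$\sqrt{d/\log d}$. For triangular flows with constant diagonal it does not depend on $d$. Our bounds
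require a known Lipschitz constant and a bounded log-determinant. Without the latter we add nothing to
Proposition~\ref{prop:herbst}. Our hard examples are not given as shallow coupling flows, and we do not
know whether a bounded number of coupling layers with different orderings admits a dimension-free bound.

\appendix

\section{Tail bound for Lipschitz flows}\label{app:main}

Section~\ref{app:iso} derives an overshoot estimate from isoperimetry, and Section~\ref{app:mainproof}
turns it into moment bounds.

\subsection{Isoperimetry and overshoots}\label{app:iso}

Let $Z$ be a standard normal variable with density $\phi$. The Gaussian isoperimetric profile is
$I(\alpha)=\phi(z)$, where $\sP(Z>z)=\alpha$. It is concave and $I(0)=0$, so $I(\alpha)/\alpha$ is
non-increasing. We use two standard consequences of the Gaussian isoperimetric inequality
\citep{borell,sudakov,bobkov}, the first obtained through the coarea formula.
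\begin{enumerate}
\item[(G1)] If $f:\R^d\to[0,\infty)$ is locally Lipschitz, then
$\E\|\nabla f(X)\|\ge\int_0^\infty I(\sP(f(X)>s))\ddd s$.
\item[(G2)] If $N:\R^d\to\R$ is $\beta$-Lipschitz, then $N(X)$ has the law of $\nu(Z)$ for some
non-decreasing $\beta$-Lipschitz function $\nu$.
\end{enumerate}

\begin{lemma}\label{lem:profile}
For $0<\alpha\le1/2$, we have $(I(\alpha)/\alpha)^2\ge\log(1/\alpha)-1/2$.
\end{lemma}
\begin{proof}
Let $\sP(Z>z)=\alpha$ and $r=\phi(z)/\alpha=\E[Z\mid Z>z]$. Then $0\le z\le r$, and
\[
\log\frac1\alpha=\log r+\frac{z^2}2+\frac{\log2\pi}2\le\frac{r^2-1}2+\frac{r^2}2+1 .\qedhere
\]
\end{proof}

The next lemma bounds the mean of a function that is supported on a rare event.

\begin{lemma}\label{lem:overshoot}
Let $f\ge0$ be locally Lipschitz, with $\|\nabla f\|\le N$ almost everywhere for a $\beta$-Lipschitz
function $N$. If $f$ vanishes almost everywhere outside a set $G$ with $\sP(X\in G)=\alpha\in(0,1)$, then
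\[
\E f(X)\le\alpha\left(\beta+\frac{\alpha}{I(\alpha)}\,\E N(X)\right).
\]
\end{lemma}
\begin{proof}
We have $\nabla f=0$ almost everywhere on $\{f=0\}$, and $\sP(f(X)>s)\le\alpha$ for $s>0$. So (G1) gives
\[
\E[N(X);X\in G]\ge\frac{I(\alpha)}\alpha\int_0^\infty\sP(f(X)>s)\ddd s=\frac{I(\alpha)}\alpha\,\E f(X).
\]
Take $\nu$ from (G2), and let $\sP(Z>z)=\alpha$. Among events of probability $\alpha$, the integral of
$N(X)$ is largest on one where $N(X)$ takes its largest values. Hence
$\E[N(X);X\in G]\le\E[\nu(Z);Z>z]$. Both $\beta Z-\nu(Z)$ and $1_{\{Z>z\}}$ are non-decreasing in $Z$,
so their covariance is non-negative. This says that
\[
\E[\nu(Z);Z>z]\le\alpha\,\E N(X)+\beta\,\E[Z;Z>z]=\alpha\,\E N(X)+\beta I(\alpha).
\]
Combining these inequalities proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:mainproof}

Put $\ell=\log(e+\Lambda/D)\ge1$ and $T(y)=\E(Y-y)_+$, and let
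\[
\rho=h-3=\omega+\Lambda\sqrt{2/\ell}+3D+2L^2+1 .
\]
Since $(y-1)_+\le\varphi(y)$, \eqref{eq:phi} gives $T(1)\le D$. Write $u=\Lambda/D$ and $w=1+u/e$, so that
$\ell=1+\log w\le w$. Then
\begin{equation}\label{eq:rho}
\frac\rho D\ge3+\frac u{\sqrt w}\ge\frac{e+u}{\sqrt w}=e\sqrt w,
\qquad\text{and hence}\qquad\log\frac\rho D-\frac12\ge\frac\ell2 .
\end{equation}

\paragraph{The overshoot.} We claim that
\begin{equation}\label{eq:excess}
T(y)\le\rho\,\sP(Y>y)\qquad\text{for all }y\ge1 .
\end{equation}
Suppose this fails at some $y\ge1$, and let $\alpha=\sP(Y>y)$. Then $0<\alpha<D/\rho\le1/3$. By
Lemma~\ref{lem:profile} and~\eqref{eq:rho}, $\alpha/I(\alpha)\le\sqrt{2/\ell}$.

Let $J\in[J_0,J_0+\omega]$ almost everywhere, and set $U(x)=\frac12\|g(x)\|^2-\frac12\|x\|^2-J_0$.
Then $U(X)-\omega\le Y\le U(X)$. The function $U$ is locally Lipschitz, and almost everywhere
\[
\|\nabla U(x)\|\le N(x):=L\|g(x)\|+\|x\| .
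\]
The function $N$ is $(L^2+1)$-Lipschitz, and $\E N(X)\le\Lambda+L\sqrt{2D}$ by~\eqref{eq:T2}. Let
$f=(U-y-\omega)_+$. Almost surely, $f(X)=0$ on $\{Y\le y\}$ and
$(Y-y)_+\le\omega1_{\{Y>y\}}+f(X)$. Lemma~\ref{lem:overshoot} now gives
\[
\frac{T(y)}\alpha\le\omega+L^2+1+(\Lambda+L\sqrt{2D})\sqrt{2/\ell}
\le\omega+L^2+1+\Lambda\sqrt{2/\ell}+2L\sqrt D\le\rho,
\]
because $2L\sqrt D\le L^2+D$. This contradiction proves~\eqref{eq:excess}.

The function $T$ is Lipschitz, with $T'(y)=-\sP(Y>y)$ almost everywhere. So \eqref{eq:excess} implies
$T(1+s)\le T(1)e^{-s/\rho}$ for $s\ge0$. For integers $i\ge2$ it follows that
\begin{equation}\label{eq:plus}
\E(Y-1)_+^i=i(i-1)\int_0^\infty s^{i-2}\,T(1+s)\ddd s\le i!\,\rho^{i-1}T(1).
\end{equation}
The resulting bound also holds, with equality, for $i=1$.

\paragraph{The moments.} Fix $j\ge2$. For $y\le0$ we have $\varphi(y)=\sum_{i\ge2}|y|^i/i!$, so
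$|y|^j\le j!\,\varphi(y)$. For $0\le y\le1$ we have $\varphi(y)\ge y^2/2-y^3/6\ge y^j/3$. As $h\ge3$,
\begin{equation}\label{eq:low}
\E[|Y|^j;Y\le1]\le j!\,h^{j-1}\,\E[\varphi(Y);Y\le1].
\end{equation}
Let $D_+=\E[\varphi(Y);Y>1]$. Then $T(1)\le D_+$, and $\sP(Y>1)\le D_+/\varphi(1)\le3D_+$. Expanding
$Y^j=(1+(Y-1))^j$ and using~\eqref{eq:plus}, we obtain
\[
\E[Y^j;Y>1]\le3D_++j!\,D_+\sum_{i=1}^j\frac{\rho^{i-1}}{(j-i)!}
\le\big(3+j!\,(\rho+1)^{j-1}\big)D_+\le j!\,h^{j-1}D_+ .
\]
Adding~\eqref{eq:low} and using~\eqref{eq:phi} gives $\E|Y|^j\le j!\,h^{j-1}D$. Finally, for
$|\lambda|<1/h$,
\[
\log\E e^{\lambda(Y-D)}\le\E e^{\lambda Y}-1-\lambda D\le\sum_{j\ge2}|\lambda|^jh^{j-1}D
=\frac{hD\lambda^2}{1-h|\lambda|}.
\]
This proves the theorem. \qed

\section{Tail bound for triangular flows}\label{app:tri}

\subsection{Proof of Proposition~\ref{prop:herbst}}

The function $F(\lambda)=\log\E e^{\lambda A}$ is finite for $\beta^2\lambda<1$, because
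$|f(x)|\le|f(0)|+\beta\|x\|$. Viewing $A$ as a function of $X$, we have $\|\nabla A\|^2\le2\beta^2A$.
The Gaussian log-Sobolev inequality
$\mathrm{Ent}(e^{\lambda A})\le\frac{\lambda^2}2\E[\|\nabla A\|^2e^{\lambda A}]$
\citep[Chapter~5]{blm} therefore gives $\lambda F'-F\le\beta^2\lambda^2F'$. This means that
$F(\lambda)(1-\beta^2\lambda)/\lambda$ is non-increasing. Its limit at $0$ is $\E A$, which yields the
claim for both signs of $\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:tri}}

Since $s_i=\partial g_i/\partial x_i\le L$, we have $\sigma\le L$ and $\beta\le2L$. Hence $h\le10L^2$.

Put $a_i=s_i^2-1$, so that $|a_i|\le\sigma^2$, and write $v_i$ for $v_i(X_1,\dots,X_{i-1})$. Then
$Y=A+\sum_i\xi_i$, where
\[
\xi_i=\frac{a_i}2(X_i^2-1)+s_iv_iX_i,\qquad A=\sum_iA_i,\qquad
A_i=\frac{a_i-\log(1+a_i)}2+\frac{v_i^2}2 .
\]
Each $A_i$ depends only on $X_1,\dots,X_{i-1}$, and given these variables $\xi_i$ is centered. Thus
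$\E A=D$, which is the chain rule for the KL. Moreover,
$a_i-\log(1+a_i)=\int_0^{a_i}\frac{x}{1+x}\ddd x\ge a_i^2/(2\sigma^2)$. For $|\lambda|<1/\sigma^2$, a
Gaussian integral gives
\begin{align*}
\log\E[e^{\lambda\xi_i}\mid X_1,\dots,X_{i-1}]
&=\frac{-\lambda a_i-\log(1-\lambda a_i)}2+\frac{\lambda^2s_i^2v_i^2}{2(1-\lambda a_i)}\\
&\le\frac{\lambda^2(a_i^2/4+\sigma^2v_i^2/2)}{1-\sigma^2|\lambda|}\le\psi(\lambda)A_i,
\qquad\psi(\lambda):=\frac{\sigma^2\lambda^2}{1-\sigma^2|\lambda|}.
\end{align*}
Conditioning successively, we get $\E\exp(\lambda(Y-A)-\psi(\lambda)A)\le1$.

Now let $|\lambda|<1/h$ and $\theta=2\lambda+\psi(2\lambda)$. Then
$|\theta|\le\theta_*:=2|\lambda|/(1-2\sigma^2|\lambda|)$, and $\beta^2\theta_*<1$. By Cauchy--Schwarz,
\[
\E e^{\lambda Y}\le\big(\E e^{2\lambda(Y-A)-\psi(2\lambda)A}\big)^{1/2}\big(\E e^{\theta A}\big)^{1/2}
\le\big(\E e^{\theta A}\big)^{1/2}.
\]
Since $2A$ equals $\|v\|^2$ plus a non-negative constant, $\sqrt{2A}$ is a $\beta$-Lipschitz function of
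$X$. Proposition~\ref{prop:herbst} gives
\[
\log\E e^{\lambda(Y-D)}\le\frac D2\left(\psi(2\lambda)+\frac{\beta^2\theta^2}{1-\beta^2\theta}\right)
\le\frac D2\left(\psi(2\lambda)+\frac{\beta^2\theta_*^2}{1-\beta^2\theta_*}\right)
=\frac{hD\lambda^2}{1-h|\lambda|}.
\]
The last step uses $\psi(2\lambda)=\theta_*-2|\lambda|$ and
$\theta_*/(1-\beta^2\theta_*)=2|\lambda|/(1-h|\lambda|)$. \qed

\section{Lower bounds}\label{app:lower}

We first construct the deformations and the switches, then assemble them into flows, and finally prove
Theorem~\ref{thm:lower}. Hiding independent bits in disjoint bumps is Bakhvalov's method for lower bounds
in numerical integration; see \citet{novak}. The work lies in realizing tall bumps by Lipschitz flows.

\subsection{Deformations and switches}

\begin{lemma}\label{lem:block}
There are universal constants $k_0,c_1,C_1>0$ such that, for each integer $k\ge k_0$, there are two smooth
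families $(\Psi_\tau)_{\tau\in[0,1]}$ of diffeomorphisms. The family of \emph{type I} acts on $\R^{k+1}$
and preserves volume. The family of \emph{type II} acts on $\R$ and has $\Psi_\tau'\in[2/3,4/3]$. Both
have the following properties.
\begin{enumerate}
\item[(i)] $\Psi_0$ is the identity, and $\Psi_\tau$ and $\Psi_\tau^{-1}$ are $3/2$-Lipschitz.
\item[(ii)] For each $x$, the paths $\tau\mapsto\Psi_\tau(x)$ and $\tau\mapsto\Psi_\tau^{-1}(x)$ are
$C_1/\sqrt k$-Lipschitz.
\item[(iii)] The divergence $\kappa(\tau)$ of the flow $\Psi_\tau$, defined as in~\eqref{eq:Y}, satisfies
$0\le\kappa(\tau)\le C_1$ and $\kappa(1)\ge c_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Type I.} Write $x=(\zeta,y)\in\R\times\R^k$ and $s=\|y\|^2/2$. Fix a smooth $\chi:\R\to[0,1]$ that
equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and let $\psi(s)=\chi(s/k)\sin s$. Define a vector
field $u=(u_\zeta,u_y)$ by
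\[
u_\zeta=k^{-3/2}\big(k\psi(s)+2s\psi'(s)\big)\sin(\sqrt k\zeta),\qquad
u_y=-k^{-1}\psi(s)\cos(\sqrt k\zeta)\,y .
\]
Its derivatives are
\begin{align*}
\partial_\zeta u_\zeta&=k^{-1}(k\psi+2s\psi')\cos(\sqrt k\zeta),&
\nabla_yu_\zeta&=k^{-3/2}\big((k+2)\psi'+2s\psi''\big)\sin(\sqrt k\zeta)\,y,\\
\partial_\zeta u_y&=k^{-1/2}\psi\sin(\sqrt k\zeta)\,y,&
\nabla_yu_y&=-k^{-1}\cos(\sqrt k\zeta)\,(\psi\,\mathrm{Id}+\psi'yy^\top).
\end{align*}
Taking the trace shows that $\operatorname{div}u=0$. The functions $\psi,\psi',\psi''$ are bounded by a
universal constant, and they vanish unless $s\le2k$, that is, $\|y\|\le2\sqrt k$. Hence
$\|u\|\le C/\sqrt k$ and $\|\nabla u\|_{\mathrm{op}}\le C$ everywhere.

Let $x_t$ solve $\dot x_t=u(x_t)$ with $x_0=x$. Set $\Psi_\tau(x)=x_{t_0\tau}$, where $t_0\in(0,1]$ is a
small universal constant. These maps preserve volume, and their inverses are generated by $-u$.
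Gr\"onwall's inequality gives (i) for small $t_0$, and the bound on $\|u\|$ gives (ii).

For (iii), let $x$ be standard Gaussian and $\eta(t)=(\|x_t\|^2-\|x\|^2)/2$. Then $\eta(t_0\tau)$ is the
log-density ratio of $\Psi_\tau$. We have $\eta'=\langle x_t,u\rangle$ and
$\eta''=\|u\|^2+\langle x_t,(\nabla u)u\rangle$, with $u$ and $\nabla u$ evaluated at $x_t$. Therefore
\begin{equation}\label{eq:eta}
|\eta'(t)|+|\eta''(t)|\le C(1+\|x\|/\sqrt k),\qquad 0\le t\le1 .
\end{equation}
In particular $\kappa(\tau)=\E\eta(t_0\tau)\le C$. For the lower bound, consider the independent events
\[
G_1=\{|\zeta|\le2,\ \cos^2(\sqrt k\zeta)\ge1/4\},\qquad G_2=\{k/4\le s\le k,\ \sin^2s\ge1/4\}.
\]
A random variable $\xi\in[0,1]$ satisfies $\sP(\xi\ge1/4)\ge\E\xi-1/4$. We have
$\E\cos^2(\sqrt k\zeta)=(1+e^{-2k})/2$ and $\sP(|\zeta|>2)<1/20$, so $\sP(G_1)\ge1/5$. As $k\to\infty$,
\[
\E\sin^2s=\tfrac12\big(1-\mathrm{Re}\,(1-2\mathrm i)^{-k/2}\big)\to\tfrac12,\qquad
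\sP(k/4\le s\le k)\to1 .
\]
So $\sP(G_2)\ge1/5$ if $k_0$ is large. On $G_1\cap G_2$, again for large $k_0$,
\[
|\eta'(0)|=\Big|\zeta u_\zeta-\frac{2s}k\sin s\,\cos(\sqrt k\zeta)\Big|
\ge\frac18-\frac C{\sqrt k}\ge\frac1{10}.
\]
On this event $\|x\|^2\le2k+4$, so \eqref{eq:eta} gives $|\eta(t_0)|\ge t_0/10-Ct_0^2\ge t_0/20$ for small
$t_0$. The function $\varphi$ increases on $[0,\infty)$, and $\varphi(-a)\ge\varphi(a)$ for $a\ge0$. By
\eqref{eq:phi}, $\kappa(1)=\E\varphi(\eta(t_0))\ge\varphi(t_0/20)/25$.

\emph{Type II.} Let $\Psi_\tau(x)=x+\tau\sin(kx)/(3k)$. Then $\Psi_\tau'\in[2/3,4/3]$, which gives (i).
The paths in (ii) have speed at most $1/(2k)$. Also,
\[
\big|\kappa(\tau)+\E\log\big(1+\tfrac\tau3\cos(kZ)\big)\big|\le1/k ,
\]
so $\kappa$ is uniformly bounded. As $k\to\infty$, $kZ$ modulo $2\pi$ converges in law to the uniform
distribution. Hence $\kappa(1)\to-\frac1{2\pi}\int_0^{2\pi}\log(1+\frac13\cos\vartheta)\ddd\vartheta$,
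which is positive by strict concavity of the logarithm.
\end{proof}

The switches are identically distributed bumps with disjoint supports.

\begin{lemma}\label{lem:bumps}
Let $r\ge7$ be an integer and $M=r^5$. Define $z$ by $\sP(Z>z)=1/r$, so that $1\le z\le\sqrt{2\log r}$.
There are $2z$-Lipschitz functions $b_1,\dots,b_M:\R^{5r}\to[0,1]$ with pairwise disjoint closed supports.
Under the standard Gaussian measure they have a common law, with $\sP(b_j>0)\le1/M$ and
$\sP(b_j=1)\ge c/M$.
\end{lemma}

\begin{proof}
For $w\in\R^r$ and $i\le r$, let $f_i(w)$ be $z(w_i-\max_{l\ne i}w_l)-1$ clipped to $[0,1]$. These
functions are $2z$-Lipschitz and have disjoint closed supports. We have $f_i(w)=1$ if $w_i>z+2/z$ and all
other coordinates are at most $z$. The bounds $\phi(x)/(2x)\le\sP(Z>x)\le\phi(x)/x$ for $x\ge1$ give
$\sP(Z>z+2/z)\ge e^{-4}/(6r)$. Since $(1-1/r)^{r-1}\ge1/e$, we get $\sP(f_i=1)\ge c/r$.

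Now split $\R^{5r}$ into five groups $w^{(1)},\dots,w^{(5)}$. For
$j=(j_1,\dots,j_5)\in\{1,\dots,r\}^5$, put $b_j=\min_{l\le5}f_{j_l}(w^{(l)})$. The Lipschitz bound and
the disjointness are inherited, and $\sP(b_j=1)\ge(c/r)^5$ by independence. The laws agree by symmetry.
Together with disjointness, this gives $\sP(b_j>0)\le1/M$.
\end{proof}

\subsection{A family of hard flows}

\begin{lemma}\label{lem:family}
Let $d,L,\omega$ be as in Theorem~\ref{thm:lower}, with $d_0$ large enough, and let $1/d\le\eps\le R$.
There are an integer $M\ge2$, a number $B$ with $cH(\eps)\le B\le\eps\sqrt M/10$, and $(L,\omega)$-flows
$g_S$ with $L$-Lipschitz inverses, indexed by $S\subseteq\{1,\dots,M\}$, with the following properties.
\begin{enumerate}
\item[(i)] The divergence of $g_S$ is $D_S=B|S|/M$.
\item[(ii)] If $|S|\le M/2$, then $\Var(Y)\ge cBD_S$.
\item[(iii)] For each $x$ there is an index $j$ such that the answer to a query at $x$ depends on $S$
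only through $1_{\{j\in S\}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a universal $C_0\ge7$ with $C_0^5\ge100C_1^2$. Apply Lemma~\ref{lem:bumps} with
$r=\lceil C_0(R/\eps)^{2/5}\rceil$. Then $C_1R\le\eps\sqrt M/10$. Since $R/\eps\le2d^2$, we have
$5r\le d/2$ for large $d$.

We choose a family from Lemma~\ref{lem:block}, a parameter $k\ge k_0$, and a number $n$ of blocks. The
blocks will occupy at most $d/2$ coordinates, and we will have
\begin{equation}\label{eq:choice}
cH(\eps)\le n\le R,\qquad 2C_1z\sqrt{n/k}\le L/4 .
\end{equation}

\emph{Case $\omega<H(\eps)/2$.} Use type I, with $n=\lfloor c_0L\sqrt d/z\rfloor$ and
$k=\lfloor d/(2n)\rfloor-1$, where $c_0$ is a small universal constant. Since $z\le\sqrt{2\log d}$, we have
$n\ge1$ for large $d$. In this case $R\le2L\sqrt d$, so $z^2\le C\log(e+L\sqrt d/\eps)$, and the first
part of~\eqref{eq:choice} follows. Next, $n\le c_0d$, so $k\ge d/(4n)\ge k_0$ for small $c_0$. Finally,
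$2C_1z\sqrt{n/k}\le4C_1zn/\sqrt d\le4C_1c_0L\le L/4$ for small $c_0$.

\emph{Case $\omega\ge H(\eps)/2$.} Here $\omega\ge2\sqrt{d/\log(e+d^2)}\ge2$ for large $d$. Use type II with
$n=\lfloor\omega/2\rfloor$, and take $k$ large enough for~\eqref{eq:choice}. The blocks are
one-dimensional whatever the value of $k$.

Write a point of $\R^d$ as $(w,x_1,\dots,x_n)$, where the $x_i$ are the blocks and $w$ collects the
other coordinates. There are at least $d/2\ge5r$ of these, so we may regard the $b_j$ as functions of $w$.
Let $a_S=\sum_{j\in S}b_j$. By disjointness this sum is a maximum, so $a_S$ is $2z$-Lipschitz with values
in $[0,1]$. Define
\[
g_S(w,x_1,\dots,x_n)=\big(w,\Psi_{a_S(w)}(x_1),\dots,\Psi_{a_S(w)}(x_n)\big).
\]
This is a bijection, and its inverse has the same form with $\Psi^{-1}$ in place of $\Psi$. To compare the
images of two points, first change the point with the parameter of $\Psi$ frozen, and then change the
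parameter. By Lemma~\ref{lem:block}(i,ii) and~\eqref{eq:choice}, both $g_S$ and $g_S^{-1}$ have Lipschitz
constant at most
\[
\frac32+2C_1z\sqrt{n/k}\le\frac32+\frac L4\le L .
\]
The Jacobian is block triangular, so $J$ is the sum of the log-determinants of the blocks. It is zero for
type I. For type II it lies in an interval of length $n\log2\le\omega$. Thus $g_S$ is an $(L,\omega)$-flow.

Likewise, $Y$ is the sum of the log-density ratios of the blocks, so $\E[Y\mid w]=n\kappa(a_S(w))$. As
$\kappa(0)=0$, this gives (i) with $B=nM\,\E\kappa(b_1(w))$. Lemmas~\ref{lem:block}
and~\ref{lem:bumps} show that $cn\le B\le C_1n$, and the stated bounds on $B$ follow.

If $|S|\le M/2$, then $\sP(a_S=0)\ge1/2$ and $\sP(a_S=1)\ge c|S|/M$. Therefore
\[
\Var(Y)\ge n^2\,\Var\big(\kappa(a_S(w))\big)\ge n^2\kappa(1)^2\,\sP(a_S=0)\,\sP(a_S=1)\ge cB^2|S|/M,
\]
which is (ii). Finally, each $w$ has a neighborhood that meets the support of at most one $b_j$. This
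gives (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We begin with two estimates on $H$. One of $\omega$ and $L\sqrt d$ is at least $R/2$, and
$x/\sqrt{\log(e+x)}$ is increasing in $x$. Hence
\begin{equation}\label{eq:H}
\frac{H(x)}x\ge\frac{R/(2x)}{\sqrt{\log(e+R/(2x))}}\qquad(x>0).
\end{equation}
In particular $H(\Delta)\ge c\Delta$. Also $\log(e+L\sqrt d/\Delta)\le3\log d$, so
$H(\Delta)\ge L\sqrt{d/(3\log d)}\ge L^2/\sqrt3$.

\paragraph{Part (a).} The right side of~\eqref{eq:h} increases with $D$. By the two estimates above, it is
at most $CH(\Delta)$ on $\mathcal F$. Theorem~\ref{thm:main} gives $\Var(Y)\le2hD\le C\Delta H(\Delta)$.

For the lower bound, apply Lemma~\ref{lem:family} with $\eps=\Delta$, so that $B/M\le\Delta$. Choose $S$
of size $\min\{\lfloor\Delta M/B\rfloor,\lfloor M/2\rfloor\}$. Then
$\Delta\ge D_S\ge\min\{\Delta/2,B/3\}\ge c\Delta$. So $g_S\in\mathcal F$, and
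$\Var(Y)\ge cBD_S\ge c\Delta H(\Delta)$.

\paragraph{Part (b).} Apply Lemma~\ref{lem:family} with the given $\eps$, and put
$\Delta'=\min\{\Delta,B\}/4$. If the constant in the assumption $\eps\le c\Delta$ is small enough, then
$B\ge cH(\eps)$ and~\eqref{eq:H} imply $4\eps\le\Delta'$. Let
\[
\pi_0=\frac{\Delta'}B\le\frac14,\qquad\pi_1=\frac{\Delta'+4\eps}B\le\frac12 .
\]
Under hypothesis $i\in\{0,1\}$, each index belongs to $S$ independently with probability $\pi_i$. Then
$D_S$ has mean $B\pi_i$ and variance at most $B^2/M\le\eps^2/100$. With probability at least $0.99$ we have
$|D_S-B\pi_i|<\eps$, and in that case $D_S\le3\Delta'\le\Delta$, so $g_S\in\mathcal F$.

Run the algorithm on $g_S$ and compare its output with $\Delta'+2\eps$. Under either hypothesis, this
identifies $i$ with probability at least $0.74$. The two laws of the transcript, which includes the
internal randomness of the algorithm, are thus at total variation distance at least $0.48$. By Pinsker's
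inequality, their KL divergence is at least $0.46$.

On the other hand, by Lemma~\ref{lem:family}(iii), each query can be answered by reading one indicator
$1_{\{j\in S\}}$, where $j$ is determined by the past. Given the past, the unread indicators remain
independent Bernoulli variables with mean $\pi_i$. By the chain rule, the KL divergence between the
transcripts is at most
\[
K\,\mathrm{kl}(\pi_1\|\pi_0)\le K\frac{(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\le\frac{64K\eps^2}{3B\Delta'} .
\]
Hence $K\ge cB\Delta'/\eps^2\ge cH(\eps)\min\{\Delta,H(\eps)\}/\eps^2$. All the flows $g_S$ have
$L$-Lipschitz inverses, which proves the last assertion of the theorem. \qed

\end{document}
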